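\documentclass[letterpaper, 10 pt, conference, twocolumn]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[noadjust]{cite}
\usepackage{float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Short Convergence Proof for Distributed $Q$-Learning\\ in Dynamically Decoupled Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Networks of identical linear agents are natural candidates for learning feedback from local data.
Alemzadeh and Mesbahi proposed a distributed $Q$-learning algorithm for such networks and stated that, under persistent excitation, it leads every agent from any stabilizing gain to the Linear Quadratic Regulator gain.
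In this paper, we show that this statement is false as printed and give a short, self-contained proof of a corrected one.
Convergence holds from arbitrary stabilizing gains under the compensated excitation that those authors suggest as an alternative, and from equal or nearby stabilizing gains under a common excitation.
The proof rests on one telescoping sum and imports no convergence theorem.
An example shows that the restriction in the second case cannot be dropped.
\end{abstract}

%=================================

\section{INTRODUCTION}
\label{sec:intro}

When a large network is built from copies of one unknown system, it is attractive to let each agent learn its own controller.
Even if the dynamics are decoupled, a shared cost ties the learning processes together.
The gains determine how far the states disagree, the disagreement enters the observed cost, and the observed cost determines the next gains.
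A convergence proof has to close this loop.

The single-agent theory goes back to Hewer~\cite{hewer}, who proved that exact policy iteration converges quadratically to the Linear Quadratic Regulator (LQR); global exponential bounds can be found in~\cite{lee}.
Bradtke, Ydstie, and Barto~\cite{byb,bradtke} removed the need for a model by estimating the $Q$-function with Recursive Least Squares (RLS).
Inexact policy iteration was later examined through finite-sample bounds~\cite{krauth}, input-to-state stability~\cite{pang,song}, and explicit local error recursions~\cite{rodriguez}.
For networks, Alemzadeh and Mesbahi~\cite{am} carried the scheme of~\cite{bradtke} over to the cost-coupled setting of~\cite{borrelli}, and coupled dynamics were treated in~\cite{wang}.
Both of these $Q$-learning analyses build on the single-agent convergence theorem.

In this work, we revisit Theorem~1 of~\cite{am}, for which the original argument is the only one we know.
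That theorem allows arbitrary stabilizing initial gains together with an excitation common to all agents.
It cannot be proved in that generality, because it has a counterexample.
We prove its conclusion when either feature is kept: arbitrary stabilizing gains with the excitation of~\cite[Remark~2]{am}, or a common excitation with equal or nearby gains.
The result covers the undiscounted problem and, under a generic nondegeneracy condition, the discounted one.

Our proof borrows the $\mathcal{O}(1/M)$ forgetting of RLS over $M$ samples from~\cite{byb,bradtke}.
From~\cite{pang} it takes the plan of reaching a neighborhood of the optimum in finitely many steps and then staying there.
The simplification lies in the treatment of the network.
A telescoping sum shows that the coupling is of \emph{second} order in the differences of the gains, so it joins the quadratic remainder of Hewer's iteration.
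There is no need to establish consensus first, to compare the agents' estimates pairwise, or to invoke the convergence theorems of~\cite{bradtke} or~\cite{pang}.

Notation is collected in \S\ref{sec:math}, and \S\ref{sec:setup} describes the problem and exact policy iteration.
The algorithm, the theorem, and its proof appear in \S\ref{sec:DQL}.
The counterexample, on which the proof does not depend, is given in \S\ref{sec:example}, and \S\ref{sec:conclusion} closes the paper.

%=================================

\section{Mathematical Preliminaries}
\label{sec:math}

We use $\|\cdot\|$ for the Euclidean norm and its induced norm, $[v;w]$ for vertical stacking, and $\preceq$ for the semidefinite order.
A symmetric matrix $H$ is identified with the vector $\theta$ of its upper triangular entries, and $\bar z$ is the vector of quadratic monomials of $z$, scaled so that $z^\top Hz=\bar z^\top\theta$.
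The neighbors of node $i$ in a graph form the set $\mathcal{N}_i$.

A matrix $F$ is \emph{Schur} if its eigenvalues lie in the open unit disk.
In that case,
\begin{equation}
X-F^\top XF=Y \iff X=\sum_{t\ge0}(F^t)^\top YF^t .
\label{eq:stein}
\end{equation}
Thus $X$ is monotone in $Y$ and analytic in $(F,Y)$, and $\|X\|\le C\|Y\|$ locally uniformly in $F$.

A matrix $F$ is \emph{hyperbolic} if it has no eigenvalue on the unit circle.
It is classical that $X-F^\top XF\succ0$ still holds for some symmetric, possibly indefinite, $X$.
Indeed, in a real basis where $F=\mathrm{diag}(F_s,F_u)$ with $F_s$ and $F_u^{-1}$ Schur, take $X$ with diagonal blocks $\sum_{t\ge0}(F_s^t)^\top F_s^t$ and $-\sum_{t\ge1}(F_u^{-t})^\top F_u^{-t}$.

%=================================

\section{Problem Setup}
\label{sec:setup}

We first recall the network model of~\cite{am}, and then derive the facts about a single agent that the proof requires.

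\subsection{Distributed LQR Problem}

The nodes $i=1,\dots,N$ of a graph carry the systems
\begin{equation*}
x^{(i)}_{t+1}=Ax^{(i)}_t+Bu^{(i)}_t,\qquad x^{(i)}_t\in\mathbb{R}^n,\ u^{(i)}_t\in\mathbb{R}^m .
\end{equation*}
Put $z^{(i)}_t=[x^{(i)}_t;u^{(i)}_t]$ and $W=\mathrm{diag}(\bar Q,\bar R)$, where $\bar Q\succeq0$ and $\bar R\succ0$.
Agent $i$ incurs the stage cost $z_t^{(i)\top}Wz_t^{(i)}+c^{(i)}_t$, with coupling term
\begin{equation*}
c^{(i)}_t=\sum_{j\in\mathcal{N}_i}\big(x^{(i)}_t-x^{(j)}_t\big)^\top\bar Q\big(x^{(i)}_t-x^{(j)}_t\big).
\end{equation*}
The discount factor is $\gamma\in(0,1]$.
For a feedback $u=Kx$, write $F_K=A+BK$ and $L_K=[I;K]$.
The gain $K$ is \emph{stabilizing} if $F_K$ is Schur.
All such gains belong to the open set $\mathcal{S}=\{K:\sqrt\gamma F_K\text{ is Schur}\}$.

\subsection{Centralized $Q$-Learning}

For $K\in\mathcal{S}$, the cost-to-go matrix $P_K\succeq0$ and the $Q$-function matrix $H_K$ of a single agent are defined by
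\begin{equation}
\begin{aligned}
P_K&=L_K^\top WL_K+\gamma F_K^\top P_KF_K,\\
H_K&=W+\gamma[A\ \ B]^\top P_K[A\ \ B].
\end{aligned}
\label{eq:PH}
\end{equation}
Let $\theta_K$ be the vector of $H_K$.
Since $L_K^\top H_KL_K=P_K$, every transition, whatever the input, obeys the Bellman identity
\begin{equation}
\phi_t^\top\theta_K=z_t^\top Wz_t,\qquad \phi_t=\bar z_t-\gamma\,\overline{L_Kx_{t+1}}.
\label{eq:bellman}
\end{equation}

Policy improvement is the map $\Gamma(\theta)=-H_{22}^{-1}H_{21}$, where the blocks correspond to $[x;u]$.
It is smooth near each $\theta_K$ because $H_{K,22}\succeq\bar R$.
With $K^+=\Gamma(\theta_K)$, completing the square gives, for every gain $J$,
\begin{equation}
\begin{aligned}
L_J^\top H_KL_J={}&L_{K^+}^\top H_KL_{K^+}\\
&+(J-K^+)^\top H_{K,22}(J-K^+).
\end{aligned}
\label{eq:square}
\end{equation}

As usual, $K^*=\mathrm{LQR}(A,B,\bar Q,\bar R)$ denotes the gain given by the stabilizing solution of the Riccati equation, discounted if $\gamma<1$.
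In other words, $K^*\in\mathcal{S}$ and $\Gamma(\theta^*)=K^*$, where $\theta^*=\theta_{K^*}$.
We assume throughout that this gain exists, as is implicit in~\cite{am}.
For example, it does when $(A,B)$ is stabilizable and $(A,\bar Q)$ is detectable.
The next lemma is Hewer's~\cite{hewer}; we include a proof along standard lines (see also~\cite{lee,rodriguez}).

\vspace{2mm}

\begin{lemma}
\label{lem:hewer}
For $J_0\in\mathcal{S}$, the exact iterates $J_{k+1}=\Gamma(\theta_{J_k})$ remain in $\mathcal{S}$, and $\theta_{J_k}\to\theta^*$.
Moreover, $\|\theta_K-\theta^*\|\le C\|K-K^*\|^2$ for $K$ near $K^*$.
\end{lemma}

\vspace{2mm}

\begin{proof}
Let $K\in\mathcal{S}$ and $D_K=P_K-P_*$; subscripts $+$ and $*$ stand for $K^+$ and $K^*$.
Using \eqref{eq:square} with $(K^*,K)$ in place of $(K,J)$,
\begin{equation*}
D_K-\gamma F_K^\top D_KF_K=(K-K^*)^\top H_{*,22}(K-K^*).
\end{equation*}
By \eqref{eq:stein} and \eqref{eq:PH}, this yields $D_K\succeq0$ and the quadratic bound.
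Next, \eqref{eq:square} with $J=K$ reads
\begin{align*}
P_K-\gamma F_+^\top P_KF_+={}&L_+^\top WL_+\\
&+(K-K^+)^\top H_{K,22}(K-K^+).
\end{align*}
Suppose that $\sqrt\gamma F_+v=\lambda v$ with $v\ne0$ and $|\lambda|\ge1$.
The Hermitian form on the left is nonpositive at $v$, which forces $Kv=K^+v$.
Then $\sqrt\gamma F_Kv=\lambda v$, contradicting $K\in\mathcal{S}$.
Hence $K^+\in\mathcal{S}$, and $P_+\preceq P_K$ by \eqref{eq:stein}.
Therefore,
\begin{equation*}
P_+\preceq L_+^\top H_KL_+\preceq L_*^\top H_KL_*=P_*+\gamma F_*^\top D_KF_* .
\end{equation*}
Iterating, $0\preceq D_{J_k}\preceq\gamma^k(F_*^k)^\top D_{J_0}F_*^k\to0$.
\end{proof}

\vspace{2mm}

We call a stabilizing gain $J_0$ \emph{regular} if $F_{K^*}$ and all the $F_{J_k}$ are hyperbolic.
By Lemma~\ref{lem:hewer}, \emph{every stabilizing gain is regular when $\gamma=1$}.
The discounted case is discussed in Remark~\ref{rem:discount}.

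%=================================

\section{Distributed $Q$-learning}
\label{sec:DQL}

\subsection{Distributed $Q$-function}

Time is divided into windows $T_k=\{kM,\dots,(k+1)M-1\}$.
Agent $i$ enters $T_k$ with a gain $K^{(i)}_k$ and an estimate $\hat\theta^{(i)}_k$.
It forms the regressor $\phi^{(i)}_t$ of \eqref{eq:bellman} with $K=K_k^{(i)}$, and fits it to the target~\cite[Eq.~(11)]{am}
\begin{equation}
\xi^{(i)}_t=z_t^{(i)\top}Wz^{(i)}_t+c^{(i)}_{t+1}.
\label{eq:target}
\end{equation}
RLS is started from $\hat\theta^{(i)}_k$ with a fixed covariance $\Pi\succ0$.
Its output $\hat\theta^{(i)}_{k+1}$ is the regularized least-squares solution~\cite[Ch.~3]{goodwin}.
Dropping the agent index, the normal equations say that for every vector $\theta$,
\begin{equation}
\begin{aligned}
&\Big(\Pi^{-1}+\sum_{t\in T_k}\phi_t\phi_t^\top\Big)(\hat\theta_{k+1}-\theta)\\
&\qquad=\Pi^{-1}(\hat\theta_k-\theta)+\sum_{t\in T_k}\phi_t(\xi_t-\phi_t^\top\theta).
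\end{aligned}
\label{eq:rls}
\end{equation}
The regressors are \emph{persistently exciting} (PE) if
\begin{equation}
\alpha I\preceq\frac1{|T|}\sum_{t\in T}\phi^{(i)}_t\phi_t^{(i)\top}\preceq\beta I
\label{eq:PE}
\end{equation}
for all $i$ and every interval $T$ of the run with $|T|\ge M_0$.
The positive constants $\alpha,\beta,M_0$ are given before $M$ is chosen.

\vspace{2mm}

\begin{remark}
We read the regressor in~\cite[Eq.~(10)]{am} as $\phi_t^{(i)}$, the signal assumed there to be PE.
The next action inside it carries no excitation, as in~\cite{byb}.
Both conventions are needed for \eqref{eq:bellman}, even with one agent.
The derivation in~\cite{am} would also put a factor $\gamma$ in front of $c^{(i)}_{t+1}$ in \eqref{eq:target}; everything below holds with or without it.
\end{remark}

\subsection{Main Results}

Two ways of exciting the agents are proposed in~\cite{am}:
\begin{align*}
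&\text{common:}&e^{(i)}_t&=e_t,\\
&\text{compensated:}&e^{(i)}_t&=e_t-\big(K^{(i)}_k-K^{(1)}_k\big)x^{(1)}_t .
\end{align*}
The first is the default there.
The second is that of~\cite[Remark~2]{am} with agent $1$ as the reference, and requires this agent to broadcast its state and input.

\begin{algorithm}[H]
\caption{Distributed $Q$-learning~\cite{am}}
\label{alg:1}
\begin{algorithmic}[1]
\State \textbf{Given:} $\hat\theta^{(i)}_0$ and stabilizing $K^{(i)}_0$, $i=1,\dots,N$
\For{$k=0,1,\dots$, all agents in parallel}
\State Apply $u^{(i)}_t=K^{(i)}_kx^{(i)}_t+e^{(i)}_t$ for $t\in T_k$
\State Obtain $\hat\theta^{(i)}_{k+1}$ by RLS, as in \eqref{eq:rls}
\State Set $K^{(i)}_{k+1}=\Gamma(\hat\theta^{(i)}_{k+1})$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Let $J^{(1)}_0,\dots,J^{(N)}_0$ be regular stabilizing gains, and suppose that either
\begin{itemize}
\item[(a)] the excitation is compensated, or
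\item[(b)] the excitation is common and the $J_0^{(i)}$ coincide.
\end{itemize}
Fix $\alpha,\beta,M_0$ and a bound on the initial estimates.
Then there are $\varepsilon>0$ and $M^*<\infty$ such that every PE run of Algorithm~\ref{alg:1} with $M\ge M^*$ and $\max_i\|K^{(i)}_0-J^{(i)}_0\|\le\varepsilon$ has well-defined updates and satisfies
\begin{equation*}
\sum_{k\ge0}\|K^{(i)}_k-K^*\|<\infty,\qquad i=1,\dots,N.
\end{equation*}
In particular, $K^{(i)}_k\to K^*$ for every agent.
\end{theorem}

\vspace{2mm}

\begin{proof}
Let $M\ge M_0$.
Constants $C$ do not depend on $M$, on the run, or on the windows considered.
Write $\theta^{(i)}_k$ for $\theta_K$ at $K=K^{(i)}_k$.
Put $\Delta_k=0$ in case (a) and $\Delta_k=\max_i\|K^{(i)}_k-K^{(1)}_k\|$ in case (b).
In both cases, the disagreement $\delta^{(i)}_t=x^{(i)}_t-x^{(1)}_t$ satisfies, for $t\in T_k$,
\begin{equation}
\delta^{(i)}_{t+1}=F_{K^{(i)}_k}\delta^{(i)}_t+\omega^{(i)}_t,\quad
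\|\omega^{(i)}_t\|\le\|B\|\Delta_k\|x^{(1)}_t\|.
\label{eq:delta}
\end{equation}

\emph{Step 1: One inequality.}
Fix gains $J^{(i)}\in\mathcal{S}$ with $F_{J^{(i)}}$ hyperbolic.
Choose symmetric matrices $X_i$ and closed balls $U_i\subset\mathcal{S}$ around $J^{(i)}$ such that $X_i-F_K^\top X_iF_K\succeq2I$ for $K\in U_i$.
We claim that if $K^{(i)}_k\in U_i$ for all $i$ and $a\le k\le b$, then for each $i$,
\begin{equation}
\begin{aligned}
\sum_{k=a}^b\|\hat\theta^{(i)}_{k+1}-\theta^{(i)}_k\|
\le{}&\frac CM\Big(1+\sum_{k=a}^b\|\hat\theta^{(i)}_k-\theta^{(i)}_k\|\Big)\\
&+C\sum_{k=a}^b\Delta_k^2,
\end{aligned}
\label{eq:key}
\end{equation}
where $C$ may depend on the $U_i$ and $X_i$.

First, PE bounds the states.
By \eqref{eq:PE}, $\|\phi^{(i)}_t\|^2\le\beta M_0$.
Equations \eqref{eq:PH} and \eqref{eq:bellman}, with $I$ in place of $W$, express $\|z^{(i)}_t\|^2$ as the inner product of $\phi^{(i)}_t$ with a vector that is bounded on $U_i$.
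Hence $z^{(i)}_t$ and $x^{(i)}_{t+1}$ are bounded by $C$ throughout these windows.

Now let $V_t=\delta_t^{(i)\top}X_i\delta^{(i)}_t$.
By \eqref{eq:delta}, for $t\in T_k$,
\begin{align*}
V_t-V_{t+1}&\ge2\|\delta^{(i)}_t\|^2-C\Delta_k\|\delta^{(i)}_t\|-C\Delta_k^2\\
&\ge\|\delta^{(i)}_t\|^2-C\Delta_k^2 .
\end{align*}
Sum over $t$.
The left side telescopes, and its end terms are bounded, as is $\delta^{(i)}_{(b+1)M}$.
Since $0\le c^{(i)}_t\le C\sum_j\|\delta^{(j)}_t\|^2$, we obtain
\begin{equation}
\sum_{k=a}^b\sum_{t\in T_k}c^{(i)}_{t+1}\le C+CM\sum_{k=a}^b\Delta_k^2 .
\label{eq:coupling}
\end{equation}

Finally, take $\theta=\theta^{(i)}_k$ in \eqref{eq:rls}.
The matrix on the left is at least $\alpha MI$, and the residual $\xi_t-\phi_t^\top\theta$ equals $c^{(i)}_{t+1}$ by \eqref{eq:bellman}.
Taking norms, summing over $k$, and using \eqref{eq:coupling} gives \eqref{eq:key}.

\emph{Step 2: Small errors are summable.}
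Let $E_k=\sum_i\|\hat\theta^{(i)}_k-\theta^*\|$, and use Step~1 with every $J^{(i)}=K^*$.
Since $\Gamma$ is smooth near $\theta^*$, there is $r_0\in(0,1]$ such that, if $k\ge1$ and $E_k\le r_0$, each $K^{(i)}_k$ is well defined, lies in $U_i$, and is within $CE_k$ of $K^*$.
Lemma~\ref{lem:hewer} then gives $\|\theta^{(i)}_k-\theta^*\|+\Delta_k^2\le CE_k^2$.
So if $a\ge1$ and $E_a,\dots,E_b\le r_0$, then \eqref{eq:key} yields
\begin{equation*}
\sum_{k=a}^bE_{k+1}\le\frac{C_1}M+C_1\sum_{k=a}^b\Big(\frac1M+E_k\Big)E_k
\end{equation*}
with a fixed constant $C_1$.
Let $r=\min\{r_0,1/(4C_1)\}$ and $M\ge4C_1/r$, and suppose that $E_a\le r/2$.
If $E_a,\dots,E_b\le r$, the sum $\Sigma$ on the left satisfies $\Sigma\le r/4+(E_a+\Sigma)/2$.
Thus $\Sigma\le r$, and in particular $E_{b+1}\le r$.
By induction on $b$, all later updates are well defined and $\sum_{k>a}E_k\le r$.
It remains only to find $a\ge1$ with $E_a\le r/2$.

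\emph{Step 3: The error becomes small.}
Let $J^{(i)}_k$ be the exact iterates from $J_0^{(i)}$.
We show by induction that for each fixed $k$, uniformly over runs as $(\varepsilon,1/M)\to0$,
\begin{equation*}
K^{(i)}_k\to J^{(i)}_k\quad\text{and}\quad\hat\theta^{(i)}_k\text{ stays bounded}.
\end{equation*}
This holds for $k=0$.
If it holds for $k$, then $\Delta_k\to0$, because in case (b) the $J_k^{(i)}$ coincide.
Step~1 with $J^{(i)}=J^{(i)}_k$ and $a=b=k$ gives $\hat\theta^{(i)}_{k+1}\to\theta_{J^{(i)}_k}$.
As $\Gamma$ is defined and continuous near this limit, the statement follows for $k+1$.

By Lemma~\ref{lem:hewer}, we can fix $a\ge1$ with $\sum_i\|\theta_{J^{(i)}_{a-1}}-\theta^*\|<r/2$.
Then $E_a\le r/2$ for all small $\varepsilon$ and large $M$.
\end{proof}

\vspace{2mm}

\begin{remark}
If the coupling term is deleted from \eqref{eq:target}, then \eqref{eq:key} follows at once from \eqref{eq:rls}, with no $\Delta_k$ term and no use of hyperbolicity.
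Steps~2 and~3 then give convergence from arbitrary stabilizing gains, for any PE excitation and every $\gamma\in(0,1]$.
In particular, they reprove the single-agent convergence result of~\cite{byb,bradtke}.
\end{remark}

\vspace{2mm}

\begin{remark}
\label{rem:discount}
For $\gamma<1$, the argument in~\cite{am} takes the iterates to be stabilizing, although even $K^*$ need not be~\cite{debrusse}.
Regularity only rules out eigenvalues \emph{on} the unit circle.
If $(A,\bar Q)$ is detectable, a given stabilizing $J_0$ is regular for all but countably many $\gamma\in(0,1]$.
Indeed, each $J_k$ is analytic in $\gamma$.
So is $K^*$, by the implicit function theorem, since by Lemma~\ref{lem:hewer} it is the unique fixed point of $K\mapsto\Gamma(\theta_K)$ and the derivative there is zero.
For each of these gains, $\det(I-F_K\otimes F_K)$ is analytic in $\gamma$ and nonzero at $\gamma=1$, so its zeros are isolated.
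It vanishes whenever $F_K$ is not hyperbolic.
We make no claim for the exceptional values of $\gamma$.
\end{remark}

%=================================

\section{Example}
\label{sec:example}

In this section, we show that a common excitation does not give convergence from arbitrary stabilizing gains.
Consider an undirected star with one hub and $90$ leaves, and the controllable scalar system with
\begin{equation*}
A=-1,\quad B=1,\quad\bar Q=2,\quad\bar R=5,\quad\gamma=1 .
\end{equation*}
The Riccati equation is $P^2=2P+10$, so $K^*=(\sqrt{11}-1)/5\approx0.463$.
The hub starts with gain $1$ and the leaves with gain $1/2$.
These gains are stabilizing, with closed-loop poles $0$ and $-1/2$.
The common excitation repeats the values $3,6,0$.

\vspace{2mm}

\begin{proposition}
\label{prop:counter}
In this network, for any $\Pi\succ0$:
\begin{itemize}
\item[(i)] There are initial states and estimates such that, for every $M\ge1$, the regressors are PE and no gain ever changes.
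\item[(ii)] For any initial states and estimates and all large $M$, the regressors are PE and the gain of the hub stays in $[0.9,1.1]$.
\end{itemize}
In both cases the PE constants do not depend on $M$.
\end{proposition}

\vspace{2mm}

Part (i) refutes Theorem~1 of~\cite{am} as printed.
Part (ii) shows that random initial estimates and long windows do not repair it.

\vspace{2mm}

\begin{proof}
We write quadratic forms in the variables $(x,w)$, where $w=u-x$ is the next state.
The local cost is $7x^2+10xw+5w^2$.
For an agent with pole $\nu=K-1$ and a form $h$ with vector $\theta$,
\begin{equation}
\phi^\top\theta=h(x,w)-h(w,\nu w).
\label{eq:form}
\end{equation}
If $|\nu|<1$, the right side equals a given form $q=q_1x^2+q_2xw+q_3w^2$ for exactly one $h$.
This form, and the pole $\nu^+$ that $\Gamma$ produces from it, are
\begin{equation}
h=q+pw^2,\quad p=\frac{q(1,\nu)}{1-\nu^2},\quad\nu^+=\frac{-q_2}{2(q_3+p)} .
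\label{eq:pole}
\end{equation}
Consequently, three pairwise nonparallel data points $(x,w)$ give regressors that form a basis of $\mathbb{R}^3$.

(i) Under the initial gains, the hub has the periodic orbit $0,3,6$, and each leaf has the periodic orbit $-2,4,4$.
One period of data is as follows.
\begin{center}
\begin{tabular}{|c||c|c|c|}
\hline
$t\bmod3$ & $0$ & $1$ & $2$\\ \hline
hub $(x,w)$ & $(0,3)$ & $(3,6)$ & $(6,0)$\\
leaf $(x,w)$ & $(-2,4)$ & $(4,4)$ & $(4,-2)$\\
hub $c_{t+1}$ & $180$ & $720$ & $720$\\
leaf $c_{t+1}$ & $2$ & $8$ & $8$\\ \hline
\end{tabular}
\end{center}
Each agent's points are pairwise nonparallel, so \eqref{eq:PE} holds with $M_0=3$.
On these points, the coupling equals $20x^2-10xw+20w^2$ at the hub and $x^2/2$ at a leaf.
The targets are therefore the values of
\begin{equation*}
q_{\rm hub}=27x^2+25w^2,\quad q_{\rm leaf}=\tfrac{15}2x^2+10xw+5w^2 .
\end{equation*}
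Equation \eqref{eq:pole} gives $(p,\nu^+)=(27,0)$ at the hub and $(5,-1/2)$ at a leaf.
Take the corresponding forms $h$ as initial estimates.
Every residual is then zero, so RLS never moves, and each update returns the initial gain.

(ii) Let $\Lambda=(\lambda,\mu_1,\dots,\mu_{90})$ list the poles of the hub and the leaves, with initial value $\Lambda_0$.
For $\Lambda$ near $\Lambda_0$, each agent has a unique orbit of period three, on which its targets are interpolated by a unique form $q$.
Thus \eqref{eq:pole} defines smooth fits $\theta^{(i)}(\Lambda)$ and a smooth pole update $\Psi$, with $\Psi(\Lambda_0)=\Lambda_0$.

We compute the Jacobian of $\Psi$ at $\Lambda_0$.
Differentiating \eqref{eq:pole} gives $d\nu^+=-dq_2/104$ at the hub and $d\nu^+=(dq_1+dq_3)/15-dq_2/12$ at a leaf.
The derivative of the hub's orbit in $\lambda$ is $(6,0,3)$, and that of leaf $j$'s orbit in $\mu_j$ is $(4,-8,16)/3$.
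Differentiating the interpolation conditions then gives the following.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c||c|c|}
\hline
agent, variable & $\partial q$ at the data points & $\partial\nu^+$\\ \hline
hub, $\lambda$ & $(180,1530,3960)$ & $5/52$\\
hub, $\mu_j$ & $-\frac{32}3(1,4,1)$ & $-1/702$\\
leaf $j$, $\lambda$ & $(0,24,48)$ & $7/40$\\
leaf $j$, $\mu_j$ & $-(8,32,32)$ & $-2/15$\\ \hline
\end{tabular}
\end{center}
Here $\partial q_2=-10,\ 4/27,\ -1/2,\ 0$ in the four rows, and $\partial(q_1+q_3)=2,\ -2$ in the last two.
The absolute row sums of the Jacobian are $35/156$ and $37/120$, both below $1/3$.
Hence, for some $r\in(0,1/10]$, $\Psi$ maps the closed max-norm ball $\mathcal{B}$ of radius $r$ around $\Lambda_0$ into the ball of radius $r/2$.

As long as the actual poles $\Lambda_k$ remain in $\mathcal{B}$, they have modulus at most $0.6$, so the states are bounded.
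After $s$ steps of window $k$, the states, regressors, and targets are within $C(0.6)^s$ of the periodic ones for $\Lambda_k$.
There is thus a fixed $s_0$ such that, beyond step $s_0$ of a window, any three consecutive regressors have a uniformly positive definite Gram matrix.
This gives \eqref{eq:PE} with $M_0=2(s_0+3)$ whenever $M\ge M_0$.
The residuals of $\theta^{(i)}(\Lambda_k)$ are also at most $C(0.6)^s$ in modulus, so \eqref{eq:rls} gives
\begin{equation*}
\|\hat\theta^{(i)}_{k+1}-\theta^{(i)}(\Lambda_k)\|\le C\big(1+\|\hat\theta^{(i)}_k\|\big)/M .
\end{equation*}
For large $M$, induction shows that the estimates stay bounded and that $\Lambda_{k+1}=\Psi(\Lambda_k)+\mathcal{O}(1/M)$ stays in $\mathcal{B}$.
\end{proof}

%=================================

\section{Conclusion}
\label{sec:conclusion}

In this paper we gave a direct convergence proof for the distributed $Q$-learning algorithm of~\cite{am}.
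Apart from a transient, the coupling biases the regression by at most a multiple of the squared differences between the gains.
When the gains start close together, or when the excitation compensates for their differences, one summed inequality gives convergence to the LQR gain.
Otherwise the bias can sustain the very differences that cause it, and the algorithm may stay away from the optimum forever.

Two questions remain.
The first is to quantify, in terms of the graph, how far apart the initial gains may be under a common excitation.
The second is to allow random excitation, for which \eqref{eq:PE} holds on each window only with high probability.

%=================================

\end{document}
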